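# A Short Proof of the Jin–Zhou Theorem on Behavioral Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Jin and Zhou (2008) on portfolio selection under cumulative prospect theory. The hypotheses are theirs: a complete market with an atomless pricing kernel, an S-shaped utility function satisfying the Inada conditions on gains, differentiable probability distortions, terminal wealth bounded below, and a finite value for every gain of finite price. The theorem reduces the problem to a two-dimensional program, and says that an optimal terminal wealth, if one exists, takes a single fixed loss, and takes it exactly when the kernel exceeds a threshold. The proof consists of one rearrangement and one application of Jensen's inequality. Under their additional monotonicity, growth and integrability conditions, the explicit formula for the gain is also proved. Finally, their requirement that the loss utility be strictly concave at zero is shown to be redundant.

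## 1 Introduction

In the cumulative prospect theory (CPT) of Tversky and Kahneman (1992), an agent is risk averse on gains, risk seeking on losses, and distorts probabilities. The resulting portfolio criterion is neither concave nor convex. Jin and Zhou (2008) nevertheless determined the form of its maximizers in a complete market with an atomless pricing kernel. Under their assumptions, recalled in Section 2, an optimal agent does not lose when the kernel is below a threshold, and loses a constant amount when it is above. The threshold and the price of the gain solve a program in two real variables.

The original proof occupies their Sections 5–8 and Appendices A–D. (We use the numbering of arXiv:0709.2830; a gap in Lemma B.1 was filled in Jin and Zhou (2010).) Its main stages are the following.

- The problem is split into gain and loss problems indexed by an arbitrary event. A transport argument reduces this event to a level set of the kernel.
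- The loss problem is solved by a corner point argument, and its value is found by a separate approximation with step functions.
- The solution of the loss problem has a threshold of its own. To identify it with the first threshold, the gain value is shown to be strictly increasing in the threshold, using Lagrange multipliers and the Inada condition.

The quantile method behind this proof was developed further by He and Zhou (2011). Xia and Zhou (2016) solved the concave problem on the gain side without a monotonicity condition, and Xu (2016) found a much shorter argument for their result. On the loss side one must instead *minimize* a concave functional, and then fit the two sides together. Rüschendorf and Vanduffel (2020) give another treatment of the CPT problem, by optimization over monotone functions. Our step-by-step comparisons are with the original proof only.

This paper does not split the problem in advance. It starts with any feasible terminal wealth and improves it twice. First, the whole payoff is rearranged to decrease in the kernel, and the money saved is added as cash. Second, the loss $L$ is written *exactly* as an average of the binary payoffs
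$$D_t=\frac{E[\rho L]}{E[\rho\mathbf 1_{L>t}]}\,\mathbf 1_{L>t},$$
where $\rho$ is the kernel. Each $D_t$ has the same price as $L$. By Jensen's inequality, one of them is at least as good as $L$. The equality cases of the two steps give the form of every optimum. Only one threshold appears, and the reduction needs no transport between events, no approximation, no multiplier and no analysis of the gain problem.

The ingredients have precedents. The first step is the Hardy–Littlewood rearrangement inequality, brought into portfolio choice by Dybvig (1988). We prove it by the standard layer cake and bathtub argument [Lieb and Loss (2001, Chapter 1)]. The second step is a continuous version of a finite decomposition that Jin and Zhou (2008, Proposition D.3) apply to step functions. Xu and Zhou (2013, proof of Theorem 4.5) use a two-term version in optimal stopping. Binary payoffs are also well known as optimizers in Yaari's dual theory [He and Zhou (2011); Boudt, Dragun and Vanduffel (2022)]. The contribution here is to apply the exact decomposition to the loss of a rearranged claim, so that a single inequality yields the optimal value, the shape of the loss and the location of the threshold.

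The paper proceeds as follows. Sections 2 and 3 contain the model and the results. Section 4 carries out the rearrangement. Section 5 derives the explicit gain and is not needed for the reduction theorem. Section 6 treats the loss, Section 7 completes the proofs, and Section 8 concludes. The appendix removes the hypothesis of strict concavity at zero.

## 2 The Model

In a complete market, replication turns the continuous-time problem into a choice of terminal wealth. The main theorem of Jin and Zhou concerns this static problem, so we start from it.

Let $(\Omega,\mathcal F,P)$ be a probability space, where $\mathcal F$ represents the information at the terminal time. Relations between random variables or events are understood almost surely. The following four assumptions, all made by Jin and Zhou, hold throughout.

**Assumption 2.1.** The pricing kernel $\rho$ is strictly positive, integrable and atomless.

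**Assumption 2.2.** The functions $u_\pm:[0,\infty)\to[0,\infty)$ are concave and strictly increasing, and vanish at $0$. The function $u_+$ is strictly concave, is twice differentiable on $(0,\infty)$, and satisfies $u_+'(0+)=\infty$ and $u_+'(\infty)=0$.

**Assumption 2.3.** The distortions $T_\pm$ are increasing bijections of $[0,1]$, differentiable on $(0,1)$.

For a random variable $Y\ge0$ put
$$V_\pm(Y):=\int_0^\infty T_\pm\big(P\{u_\pm(Y)>y\}\big)\,dy .$$

**Assumption 2.4.** $V_+(Y)<\infty$ whenever $Y\ge0$ and $E[\rho Y]<\infty$.

By a *claim* we mean a random variable $X$ that is bounded below and has $E[\rho X]<\infty$. Its value $V(X):=V_+(X^+)-V_-(X^-)$ is finite and depends only on the law of $X$. Given $x_0\in\mathbb R$, the problem is
$$\text{Maximize } V(X)\quad\text{over claims } X \text{ with } E[\rho X]=x_0. \tag{1}$$

Let $F$ be the distribution function of $\rho$, and let $\underline\rho$ and $\bar\rho\le\infty$ be its essential infimum and supremum. Put $F^{-1}(p):=\inf\{y:F(y)\ge p\}$ for $0<p\le1$, and $F^{-1}(0):=\underline\rho$. Since $\rho$ is atomless, $U:=F(\rho)$ is uniform on $(0,1)$, $\rho=F^{-1}(U)$, and
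$$\{U<p\}=\{\rho\le F^{-1}(p)\},\qquad \{\rho\le c\}=\{U<F(c)\}. \tag{2}$$

We say that $u_-$ is *strictly concave at $0$* if it is not linear on any interval $[0,s]$ with $s>0$. This is the sense in which Jin and Zhou use the phrase.

## 3 Main Results

Call a pair $(c,x_+)$ *feasible* if
$$\underline\rho\le c\le\bar\rho,\qquad x_+\ge x_0^+,\qquad x_+=0\ \text{ if } c=\underline\rho,\qquad x_+=x_0\ \text{ if } c=\bar\rho .$$
For a feasible pair, the *positive part problem* is
$$\text{Maximize } V_+(Y)\quad\text{subject to } Y\ge0,\quad Y=0\text{ on }\{\rho>c\},\quad E[\rho Y]=x_+ . \tag{3}$$
Its feasible set is nonempty, since it contains a multiple of $\mathbf 1_{\rho\le c}$. Denote its supremum by $v_+(c,x_+)$. Set
$$\ell(c,x_+):=\frac{x_+-x_0}{E[\rho\mathbf 1_{\rho>c}]}\quad\text{for } c<\bar\rho,\qquad \ell(\bar\rho,x_0):=0 .$$
The two-dimensional program is
$$\text{Maximize } J(c,x_+):=v_+(c,x_+)-u_-\big(\ell(c,x_+)\big)\,T_-\big(1-F(c)\big)\quad\text{over feasible pairs.} \tag{4}$$

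Parts (i) and (ii) below are Theorem 4.1 of Jin and Zhou (2008).

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold, and let $u_-$ be strictly concave at $0$. Then (1) and (4) have the same supremum, finite or not. Moreover:*

*(i) If $X^*$ solves (1), then $c^*:=F^{-1}(P\{X^*\ge0\})$ and $x_+^*:=E[\rho(X^*)^+]$ solve (4), the claim $(X^*)^+$ solves (3) for this pair, and*
$$\{X^*\ge0\}=\{\rho\le c^*\},\qquad (X^*)^-=\ell(c^*,x_+^*)\,\mathbf 1_{\rho>c^*}.$$

*(ii) If $(c^*,x_+^*)$ solves (4) and $Y^*$ solves (3) for this pair, then $X^*:=Y^*-\ell(c^*,x_+^*)\mathbf 1_{\rho>c^*}$ solves (1).*

The explicit form of the gain requires their Assumption 4.1, which we restate. Write
$$I:=(u_+')^{-1},\qquad w_+:=T_+'(U),\qquad w_-:=T_-'(1-U).$$

**Assumption 3.1.**

(a) $F^{-1}(z)/T_+'(z)$ is non-decreasing on $(0,1)$.

(b) $\liminf_{x\to\infty}\big(-xu_+''(x)/u_+'(x)\big)>0$.

(c) $E\big[w_+\,u_+(I(\rho/w_+))\big]<\infty$.

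**Theorem 3.2.** *Let Assumptions 2.1–2.4 and 3.1 hold, and let $(c,x_+)$ be feasible with $x_+>0$. There is exactly one $\lambda=\lambda(c,x_+)>0$ for which*
$$Y_\lambda:=I(\lambda\rho/w_+)\,\mathbf 1_{\rho\le c}$$
*has price $x_+$. This $Y_\lambda$ is the unique solution of (3), and $v_+(c,x_+)=E[w_+u_+(Y_\lambda)]$.*

When $x_+=0$, the only feasible point of (3) is $Y=0$. Under the hypotheses of both theorems, the solutions of (1) are therefore exactly the claims
$$X^*=(u_+')^{-1}\!\left(\frac{\lambda(c^*,x_+^*)\,\rho}{T_+'(F(\rho))}\right)\mathbf 1_{\rho\le c^*}-\ell(c^*,x_+^*)\,\mathbf 1_{\rho>c^*},$$
where $(c^*,x_+^*)$ solves (4) and the first term is read as $0$ if $x_+^*=0$. As in the original paper, it is not asserted that (4) has a solution.

The last result goes slightly beyond the original theorem. It covers, for instance, a linear $u_-$.

**Theorem 3.3.** *Under Assumptions 2.1–2.4, all conclusions of Theorem 3.1 hold without strict concavity of $u_-$ at $0$.*

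## 4 Sorting

Call a claim *sorted* if it is a non-increasing function of $U$.

**Lemma 4.1.** *For every claim $X$ there is a sorted claim $\tilde X$ with the same law and with $E[\rho\tilde X]\le E[\rho X]$. Equality holds only if $\tilde X=X$.*

*Proof.* Let $p(t):=P\{X>t\}$ and $\tilde X:=\sup\{t:p(t)>U\}$. Since $p$ is non-increasing and right continuous, $\{\tilde X>t\}=\{U<p(t)\}$. Hence $\tilde X$ is a non-increasing function of $U$ with the law of $X$.

Put $\Delta_t:=\mathbf 1_{X>t}-\mathbf 1_{\tilde X>t}$, so that $E\Delta_t=0$. If $p(t)$ is $0$ or $1$, then $\Delta_t=0$. Otherwise let $c_t:=F^{-1}(p(t))<\infty$. By (2), $\Delta_t\le0$ on $\{\rho\le c_t\}$ and $\Delta_t\ge0$ elsewhere, so
$$E[\rho\Delta_t]=E[(\rho-c_t)\Delta_t]=E\big[|\rho-c_t|\,|\Delta_t|\big].$$
As $\rho$ is atomless, in all cases $E[\rho\Delta_t]\ge0$, with equality only if $\Delta_t=0$.

If $m$ is a lower bound of $X$, then $E[\rho(X-m)]=\int_m^\infty E[\rho\mathbf 1_{X>t}]\,dt$, and likewise for $\tilde X$. This gives $E[\rho\tilde X]\le E[\rho X]$. Equality forces $\Delta_t=0$ for almost every $t$, and then $E|X-\tilde X|=\int E|\Delta_t|\,dt=0$. Q.E.D.

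On monotone payoffs, $V_\pm$ are ordinary expectations. To see this, recall that a function differentiable at every point of a compact interval, with integrable derivative, is the integral of its derivative [Rudin (1987, Theorem 7.21)]. This applies to the monotone functions $T_\pm$ on compact subintervals of $(0,1)$. By continuity at the endpoints,
$$E[w_+\mathbf 1_{U<p}]=T_+(p),\qquad E[w_-\mathbf 1_{U>1-p}]=T_-(p),\qquad 0\le p\le1 .$$
Since $T_\pm$ are strictly increasing, it follows that
$$E[w_\pm\mathbf 1_{\alpha<U<\beta}]>0\qquad\text{for } 0\le\alpha<\beta\le1. \tag{5}$$

Now let $Y\ge0$ be non-increasing in $U$, and let $L\ge0$ be non-decreasing in $U$. Then $\{u_+(Y)>y\}$ has the form $\{U<p\}$, and $\{u_-(L)>y\}$ has the form $\{U>1-p\}$, where in each case $p$ is the probability of the event. Integrating over $y$ gives
$$V_+(Y)=E[w_+u_+(Y)],\qquad V_-(L)=E[w_-u_-(L)]. \tag{6}$$

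**Corollary 4.1.** *For every feasible $X$ in (1) there is a sorted feasible $X'$ with $V(X')\ge V(X)$. Every solution of (1) is sorted.*

*Proof.* Take $X':=\tilde X+\delta$ with $\delta:=(x_0-E[\rho\tilde X])/E\rho\ge0$. If $\delta=0$, then $X'=\tilde X=X$ by Lemma 4.1.

If $\delta>0$, adding $\delta$ does not lower $u_+(\tilde X^+)$ and raises it strictly on $\{\tilde X\ge0\}$. It does not raise $u_-(\tilde X^-)$ and lowers it strictly on $\{\tilde X<0\}$. These two events correspond to complementary intervals of values of $U$. So (5) and (6) give $V(X')>V(\tilde X)=V(X)$. Q.E.D.

## 5 Positive Part Problem

Once payoffs are sorted, the gain is found by the usual tangent line argument. The growth estimate below plays the role of the result of Jin, Xu and Zhou (2008) that is invoked in the original proof.

*Proof of Theorem 3.2.* If $T_+'$ vanished at some $z\in(0,1)$, then by (a) it would vanish on $[z,1)$, which is impossible. So $\zeta:=\rho/w_+$ is finite, positive and non-decreasing in $U$. Since $I$ is decreasing, each $Y_\lambda$ is non-increasing in $U$.

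We first find $\lambda$. Concavity gives $xu_+'(x)\le u_+(x)$. Hence $\rho I(\zeta)\le w_+u_+(I(\zeta))$, which is integrable by (c). By (b), there are $\epsilon,x_1>0$ such that $x^\epsilon u_+'(x)$ is non-increasing on $[x_1,\infty)$. For $0<\lambda\le1$, $y>0$ and $x:=\max\{I(y),x_1\}$, this yields $u_+'(\lambda^{-1/\epsilon}x)\le\lambda u_+'(x)\le\lambda y$. In other words,
$$I(\lambda y)\le\lambda^{-1/\epsilon}\max\{I(y),x_1\}.$$
Thus $E[\rho Y_\lambda]$ is finite for $\lambda\le1$, and by monotonicity for all $\lambda>0$. As $x_+>0$, we have $P\{\rho\le c\}>0$. By dominated and monotone convergence, $E[\rho Y_\lambda]$ decreases continuously and strictly from $\infty$ to $0$. It therefore equals $x_+$ for exactly one $\lambda$, which we now fix.

Let $Y$ be feasible for (3). Its rearrangement $\tilde Y$ is sorted, and $P\{\tilde Y>0\}\le F(c)$, so $\tilde Y$ also vanishes on $\{\rho>c\}$. On $\{\rho\le c\}$ we have $w_+u_+'(Y_\lambda)=\lambda\rho$. Hence, on all of $\Omega$,
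$$w_+u_+(\tilde Y)\le w_+u_+(Y_\lambda)+\lambda\rho(\tilde Y-Y_\lambda),$$
strictly where $\tilde Y\ne Y_\lambda$. Taking expectations, and using (6) and Lemma 4.1,
$$V_+(Y)=V_+(\tilde Y)\le V_+(Y_\lambda)+\lambda\big(E[\rho\tilde Y]-x_+\big)\le V_+(Y_\lambda)<\infty .$$
Equality throughout forces $Y=\tilde Y=Y_\lambda$. The formula for $v_+$ is (6). Q.E.D.

## 6 Negative Part Problem

Let $L\ge0$ be a bounded non-decreasing function of $U$. Suppose that $a:=E[\rho L]>0$, and let $M:=\operatorname{ess\,sup}L$. For $0<t<M$ define
$$q(t):=\frac{E[\rho\mathbf 1_{L>t}]}{a}>0,\qquad D_t:=\frac{\mathbf 1_{L>t}}{q(t)} .$$
Each $D_t$ is non-decreasing in $U$ and has price $a$.

**Lemma 6.1.** *The function $q$ is a probability density on $(0,M)$, and*
$$V_-(L)\ge\int_0^M V_-(D_t)\,q(t)\,dt. \tag{7}$$
*The inequality is strict if $u_-$ is strictly concave at $0$ and $P\{0<L<M\}>0$.*

*Proof.* We have
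$$L=\int_0^M\mathbf 1_{L>t}\,dt=\int_0^M D_t\,q(t)\,dt .$$
Taking prices gives $\int_0^Mq(t)\,dt=1$. Jensen's inequality, applied for each fixed $\omega$, now gives
$$u_-(L)\ge\int_0^M u_-(D_t)\,q(t)\,dt. \tag{8}$$
Multiply by $w_-$, take expectations and use (6) to obtain (7).

Suppose that $u_-$ is strictly concave at $0$, and that $0<L(\omega)<M$. A supporting line of $u_-$ at $L(\omega)$ lies strictly above $u_-$ at $0$, since otherwise $u_-$ would be linear on $[0,L(\omega)]$. Also $D_t(\omega)=0$ for $t\in[L(\omega),M)$, a set of positive $q$-measure. So (8) is strict at $\omega$. The event $\{0<L<M\}$ corresponds to an interval of values of $U$. If it has positive probability, (5) shows that (7) is strict. Q.E.D.

## 7 Proof of Main Results

Say that a claim $X$ has a *binary loss* if $X^-$ is a constant multiple, possibly zero, of $\mathbf 1_{\rho>c}$ for some $c$.

**Proposition 7.1.** *For every feasible $X$ in (1) there is a feasible claim with a binary loss whose value is at least $V(X)$. If $u_-$ is strictly concave at $0$, every solution of (1) has a binary loss.*

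*Proof.* By Corollary 4.1, in both assertions we may assume that $X$ is sorted. If $X^-=0$, there is nothing to prove. Otherwise apply Section 6 to $L:=X^-$, and put
$$X_t:=X^+-D_t,\qquad 0<t<M .$$
Since $D_t$ vanishes where $X\ge0$, we have $X_t^+=X^+$ and $X_t^-=D_t$. So $X_t$ is feasible, and it has a binary loss by (2). Inequality (7) becomes
$$V(X)\le\int_0^M V(X_t)\,q(t)\,dt. \tag{9}$$
Hence $V(X_t)\ge V(X)$ for some $t$.

If $X$ is optimal, then (9) is an equality. When $u_-$ is strictly concave at $0$, Lemma 6.1 then shows that $L$ takes only the values $0$ and $M$. As $L$ is non-decreasing in $U$, the loss is binary. Q.E.D.

*Proof of Theorem 3.1.* Let $v$ be the supremum of (1). If $(c,x_+)$ is a feasible pair and $Y$ is feasible for (3), then
$$X=Y-\ell(c,x_+)\mathbf 1_{\rho>c} \tag{10}$$
is feasible for (1), and
$$V(X)=V_+(Y)-u_-\big(\ell(c,x_+)\big)\,T_-\big(1-F(c)\big). \tag{11}$$
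Taking the supremum over $Y$ gives $J(c,x_+)\le v$.

Conversely, let $X$ be feasible with a binary loss. Put $c:=F^{-1}(P\{X\ge0\})$ and $x_+:=E[\rho X^+]$. By (2), $\{X\ge0\}=\{\rho\le c\}$. The budget constraint reads $E[\rho X^-]=x_+-x_0$, so $x_+\ge x_0^+$. If $c=\underline\rho$, then $X^+=0$ and $x_+=0$. If $c=\bar\rho$, then $X^-=0$ and $x_+=x_0$. Thus $(c,x_+)$ is a feasible pair. The budget also identifies the constant loss as $\ell(c,x_+)$. So $X$ has the form (10) with $Y=X^+$, and (11) gives
$$V(X)\le J(c,x_+)\le v. \tag{12}$$
By the first part of Proposition 7.1, the supremum of such $V(X)$ is $v$. Hence $\sup J=v$.

(i) By Proposition 7.1, $X^*$ has a binary loss. The preceding paragraph gives the stated forms of $\{X^*\ge0\}$ and $(X^*)^-$. Since $V(X^*)=v$, both inequalities in (12) are equalities. The second says that $(c^*,x_+^*)$ solves (4). The first, with (11), says that $(X^*)^+$ solves (3).

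(ii) The claim $X^*$ is of the form (10), so it is feasible. By (11), $V(X^*)=J(c^*,x_+^*)=\sup J=v$. Q.E.D.

## 8 Concluding Remarks

The two features of an optimal claim have separate causes. Losses occur in the expensive states because rearranging saves money. The loss is constant because any other sorted loss is an average of binary losses of the same price, and $V_-$ is concave on such losses.

Apart from Assumption 2.4, the proof of Theorem 3.1 uses only that $u_+$ is strictly increasing with $u_+(0)=0$. Its concavity, its smoothness and the Inada conditions are needed only for Theorems 3.2 and 3.3. Thus the reduction holds for non-concave gain utilities as well, provided that Assumption 2.4 holds and $u_-$ is strictly concave at $0$.

## Appendix: Removing Strict Concavity at Zero

*Proof of Theorem 3.3.* Strict concavity at $0$ entered Section 7 only in showing that a solution $X$ of (1) has a binary loss. We derive this from $u_+'(0+)=\infty$ instead.

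By Corollary 4.1, $X$ is sorted, and we may assume $L:=X^-\ne0$. Keep the notation of Proposition 7.1, and suppose that $P\{0<L<M\}>0$. By (9), $X_t$ is optimal for almost every $t\in(0,M)$. Choose such a $t$ so close to $M$ that $N:=\{0<L\le t\}$ has probability $\gamma>0$. With $k:=E[\rho\mathbf 1_N]/a$ and $\epsilon>0$, the claim
$$Z:=X^++\epsilon\mathbf 1_N-(1+k\epsilon)D_t$$
is feasible, and its three terms are nonzero on disjoint events.

For $0\le y<u_+(\epsilon)$ we have $P\{u_+(Z^+)>y\}=P\{u_+(X^+)>y\}+\gamma$. For larger $y$ the two probabilities agree. Therefore
$$V_+(Z^+)\ge V_+(X^+)+\kappa\,u_+(\epsilon),\qquad \kappa:=\min_{0\le p\le1-\gamma}\big[T_+(p+\gamma)-T_+(p)\big]>0 .$$
Concavity of $u_-$ and $u_-(0)=0$ give $V_-(Z^-)\le(1+k\epsilon)V_-(D_t)$. Hence
$$V(Z)-V(X_t)\ge\kappa\,u_+(\epsilon)-k\epsilon\,V_-(D_t).$$
The right side is positive for small $\epsilon$, because $u_+(\epsilon)/\epsilon\ge u_+'(\epsilon)\to\infty$. This contradicts the optimality of $X_t$. So $L$ takes only the values $0$ and $M$, and $X$ has a binary loss. Q.E.D.
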